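# How Much Robustness Does Context Diversity Provide? Tight Bounds for Smoothed Linear Bandits under Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear contextual bandit whose $k$ contexts in $\mathbb R^d$ are chosen adversarially and then perturbed by $N(0,\eta^2I)$ noise. Bogunovic, Losalka, Krause and Scarlett proved that the greedy algorithm has regret $\tilde O((\sqrt{dT}+C)/\eta^2)$ in this model under reward attacks of unknown budget $C$. We determine how far this can be improved. For fixed $k$ and large budgets, and up to logarithmic factors, a unit of corruption costs $\eta^{-2}$ for greedy, $\eta^{-1}$ for the best algorithm that does not know $C$, and $\min\{d,\eta^{-1/2}\}$ for the best algorithm that does. The last two rates come from a trade-off between uncorrupted and corrupted regret. We prove a lower bound on this trade-off and give an algorithm that, for oblivious context means, matches it at all budgets simultaneously.

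## 1 Introduction

An attacker who sees each action before altering its reward is hard to resist when its budget is unknown. Low regret on clean data limits how often the learner can revisit an arm that looks bad, so a modest attack can hide a good arm permanently [1, 2].

Bogunovic et al. [1] showed that small random perturbations of the contexts remove this obstacle. Every pull then reveals a little about every direction, and even the greedy algorithm recovers from an attack. For Gaussian perturbations of standard deviation $\eta$, their upper bound charges $\eta^{-2}$ per unit of corruption, while their lower bound charges a constant. The model requires $\eta\lesssim d^{-1/2}$, so the two are at least a factor $d$ apart. In this paper we close this gap.

### 1.1 Problem Setting

There is an unknown $\theta\in\mathbb R^d$ with $\|\theta\|\le1$, and there are $k\ge2$ arms. Round $t\in\{1,\dots,T\}$ proceeds as follows.

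- The adversary selects *centers* $\mu_{1,t},\dots,\mu_{k,t}$ in the unit ball.
- The learner sees the contexts $a_{i,t}=\mu_{i,t}+\eta g_{i,t}$, where the $g_{i,t}\sim N(0,I_d)$ are fresh and independent. It plays one of them, denoted $A_t$.
- The learner observes $Y_t=\langle\theta,A_t\rangle+\epsilon_t+c_t$.

Given all that precedes it, $\epsilon_t$ is zero-mean and 1-sub-Gaussian. The attack $c_t$ may depend on $\theta$ and on everything up to and including $\epsilon_t$, subject to $\sum_t|c_t|\le C$.

The centers are *oblivious* if they are fixed in advance. They are *adaptive*, as in [1], if they may depend on the history. We put $D=1$ in the first case and $D=d$ in the second.

For an algorithm $\pi$, let $\mathrm{Reg}_\pi(C)$ be the supremum, over all instances and attacks of budget $C$, of
$$\mathbb E\sum_{t=1}^T\max_i\langle\theta,a_{i,t}-A_t\rangle .$$
This is nondecreasing in $C$. We write $L=\log(kT)$ and $\kappa=\min\{k,d\}$, and assume throughout that
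$$T\ge\max\{d^2,64\},\qquad 0<\eta\le\frac1{40\sqrt{dL}} .$$
This is the range of $\eta$ in [1, Cor. 1]. The learner knows $\eta$, $T$ and $D$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $L$.

### 1.2 Related Work

Corrupted stochastic bandits were introduced in [3], with an attacker who commits before seeing the action. For the stronger attacker studied here, [1] proved an $\Omega(dC)$ lower bound and showed that an unknown budget can force linear regret. He et al. [2] obtained regret $\tilde O(d\sqrt T+dC)$ for known $C$. They also showed that an algorithm with uncorrupted regret $R$ can be driven to linear regret with budget $O(R/d)$. See [4, 5] for later developments. These lower bounds use unperturbed contexts, and our results show that they can fail under perturbation.

The smoothed model is due to Kannan et al. [6]. Without attacks, Sivakumar et al. [7] obtained regret $\tilde O(\sqrt{dT}/\eta)$ for a greedy method. With attacks, the best bound we know that exploits smoothing is $\tilde O((\sqrt{dT}+C)/\eta^2)$ for fixed $k$ [1, Cor. 1]. The best lower bound we know for its corruption term is $\Omega(C)$ [1, App. C.4]. Remark 1 credits the techniques that we borrow.

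### 1.3 Contributions

- We prove that an algorithm with uncorrupted regret $R$ must, at every budget $C\ge128R/d$, suffer regret
$$\tilde\Omega\Big(\min\Big\{1,\frac{kC}R\Big\}\cdot\min\Big\{T,\frac{C+\sqrt T}\eta\Big\}\Big).$$
- For every $R\ge\sqrt{\kappa dT}$, we give an algorithm that matches this bound without knowing $C$. It does so at all budgets for oblivious centers, and at all $C\ge\sqrt{dT}$ for adaptive centers. For fixed $k$, it attains $\tilde O(\sqrt{dT}+C/\eta)$ in both cases.
- For known $C\in[\sqrt{dT},\eta T]$, we deduce that the minimax regret is $\tilde\Theta(C\min\{d,\sqrt{k/\eta},1/\eta\})$. This can be as small as $\tilde O(d^{1/4}C)$.
- We show that greedy does incur $\Omega(C/\eta^2)$, so its corruption term in [1] cannot be improved by a better analysis, apart from logarithms.

## 2 Algorithm and Regret Bounds

The algorithm takes a target $R\ge\sqrt{\kappa dT}$ for the uncorrupted regret. For $n=1,2,4,\dots$, an *epoch* consists of the rounds $n\le t<2n$. Its *scales* are the numbers $\Delta\in\{1,\frac12,\frac14,\dots\}$ with $\Delta\ge R/n$.

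Each scale tries to predict rewards to accuracy $O(\Delta)$. It starts by trusting a *reference* estimator, which is accurate when $C$ is at most a known *tolerance* $K$. Occasional random pulls, called *audits*, test the reference and train a replacement for it.

Let $\mathcal N$ be a $1/T$-net of the unit ball with $|\mathcal N|\le(3T)^d$. Let $a_t(\vartheta)$ be the context of round $t$ that maximizes $\langle\vartheta,\cdot\rangle$, with ties broken by index.

> **Algorithm 1 (Audited Elimination).** At the start of each epoch, let $q$ be uniform on $\mathcal N$ and initialize every scale. In each round:
>
> 1. If some context has norm above 2, play the first arm and end the round (a *void* round). Otherwise toss a fair coin.
> 2. On heads (a *greedy* round), draw $\vartheta\sim q$ and play $a_t(\vartheta)$.
> 3. On tails (an *elimination* round), let $S$ be the set of all arms, and set $\mathrm{loss}\equiv1$. For each scale $\Delta$, in decreasing order:
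>    - (a) Set $\mathrm{loss}(a)=\Delta$ for all $a\in S$.
>    - (b) *Query.* If the reference requests an arm of $S$, play one such arm, update the reference, and exit the loop.
>    - (c) Compute the predictions $u(a)$ for $a\in S$.
>    - (d) *Audit.* With probability $p=R/(n\Delta)$, play a uniformly random arm of $S$, apply (2), and exit the loop.
>    - (e) Keep only the arms $a\in S$ with $u(a)\ge\max_S u-10\Delta$.
>
>    If no arm has been played, play any arm of $S$. Then multiply each $q(\vartheta)$ by $e^{-\mathrm{loss}(a_t(\vartheta))}$ and renormalize.

We now describe the components of one scale $\Delta$.

**Active reference.** This has tolerance $K_{\rm act}=R/d$ and is *available* if $\Delta\ge d^2/R$. Put
$$\beta=1+\sqrt{6dL},\qquad\alpha=\min\Big\{\frac\Delta{2\beta},\sqrt{\frac{\Delta}{2K_{\rm act}}}\Big\},$$
and start from $V=I$. An arm $a$ is requested if $\|a\|_{V^{-1}}>\alpha$. A queried arm $A_s$ receives weight $w_s=\alpha/\|A_s\|_{V^{-1}}<1$, after which $w_sA_sA_s^\top$ is added to $V$. The estimate for $a$ is $\langle\hat\theta,a\rangle$, where $\hat\theta=V^{-1}\sum_sw_sA_sY_s$ and the sum runs over this scale's queries.

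**Passive reference.** This uses the $m=n/2$ rounds of the previous epoch and requests no arms. Put
$$b=\sqrt{2\log(2k)},\quad\gamma=\frac\eta{160b},\quad\ell=3D\log(3kT),\quad\omega=\frac5{\gamma m}.$$
Its tolerance is $K_{\rm pas}=\gamma m\Delta/40$, and it is *available* if $K_{\rm pas}\ge\sqrt{2\ell m}$.

Number the previous epoch's rounds $1,\dots,m$. Let $X_s=A_s$ if round $s$ was greedy, and $X_s=0$ otherwise. For a vector $x$, set $r_1=x$ and, with $\operatorname{sign}0=0$,
$$\tau_s=\operatorname{sign}\langle r_s,X_s\rangle\,\mathbf 1\{\|r_s\|>\Delta/2\},\qquad r_{s+1}=r_s-\omega\tau_sX_s,\qquad\hat f(x)=\omega\sum_{s=1}^m\tau_sY_s.\tag{1}$$
For oblivious centers, the estimate for $a$ is $\hat f(a)$. For adaptive centers, it is $\hat f$ evaluated at the point of $2\mathcal N$ nearest to $a$.

No reward in (1) has a coefficient larger than $\omega=\tilde O(1/(\eta m))$. In least squares, one reward can have a coefficient of order $1/(\eta^2m)$.

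**Predictions and audits.** The scale uses the available reference with the larger tolerance, and we call that tolerance $K$. If neither is available, there is no reference and $K=0$.

The scale also keeps weights $W(\vartheta)$ on $\mathcal N$, initially $1/|\mathcal N|$, with sum $Z$. The reference is *trusted* until $Z$ first exceeds $T^2e^{2\lambda K}$, where
$$B=6+2\sqrt L,\qquad\lambda=\Delta/(2B^2).$$

Let $\psi$ be the odd function that equals $0$ on $[0,4\Delta]$, equals $1$ on $[5\Delta,\infty)$, and is linear in between. While there is a trusted reference, $u(a)$ is its estimate clipped to $[-2,2]$. Otherwise $u(a)$ is the smallest $u\in[-2,2]$ satisfying
$$\textstyle\sum_\vartheta W(\vartheta)\,\psi(\langle\vartheta,a\rangle-u)=0 .$$
Such a $u$ exists by the intermediate value theorem.

In an audit of arm $A$, let $\bar Y$ be the reward clipped to $[4-B,B-4]$, and let $\sigma_\vartheta=\psi(\langle\vartheta,A\rangle-u(A))$. The update is
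$$W(\vartheta)\leftarrow W(\vartheta)(1+\phi_\vartheta),\qquad\phi_\vartheta=\lambda\big(\sigma_\vartheta(\bar Y-u(A))-2\Delta|\sigma_\vartheta|\big).\tag{2}$$

**Remark 1.** Elimination through a sequence of scales goes back to Auer [8], and the active reference uses the weights of [2]. The replacement predictor adapts the window median and density updates of [9]. Recursion (1) is a bounded-coefficient relative of online decorrelation [10]. Trading audits against mistakes is the idea behind apple tasting [11], and $q$ is updated by Hedge [12]. Here the role of Hedge is to imitate the elimination rule by linear rules, which preserve the diversity of the played contexts.

### 2.1 Upper Bounds on Regret

Define
$$H_D(C)=\min\Big\{T,\ \frac{C+\sqrt{DT}}\eta\Big\}.$$

**Theorem 1.** *For any $R\ge\sqrt{\kappa dT}$, Algorithm 1 satisfies, simultaneously for all $C\ge0$,*
$$\mathrm{Reg}(C)=\begin{cases}\tilde O(R)&\text{if }C\le R/d,\\[2pt]\tilde O\big(R+\min\{1,kC/R\}\,H_D(C)\big)&\text{if }C>R/d.\end{cases}$$

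The proof is in Appendix A. For fixed $k$, the choice $R=\sqrt{kdT}$ gives $\tilde O(\sqrt{dT}+C/\eta)$, even for adaptive centers. Compared with [1, Cor. 1], the first term no longer depends on $\eta$, and the second is smaller by a factor $\eta$.

### 2.2 Algorithm-Independent Lower Bounds on Regret

Our main lower bound is proved in Appendix C, together with its two corollaries.

**Theorem 2.** *Let $d\ge2$. The following hold for every algorithm $\pi$, even with oblivious centers and standard Gaussian reward noise.*

*(i) $\mathrm{Reg}_\pi(0)\ge\sqrt{dT}/96$.*

*(ii) If $\mathrm{Reg}_\pi(0)\le R$ and $C\ge128R/d$, then*
$$\mathrm{Reg}_\pi(C)=\Omega\big(L^{-1/2}\min\{1,kC/R\}\,H_1(C)\big).$$

It follows that varying $R$ in Algorithm 1 traces out the Pareto frontier.

**Corollary 1.** *Let $d\ge2$ and let the centers be oblivious. For every algorithm $\pi$, there is an $R$ such that Algorithm 1 has regret $\tilde O(\mathrm{Reg}_\pi(C)+\sqrt{\kappa dT})$ at every budget $C$. For fixed $k$, the second term can be dropped.*

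**Corollary 2 (known budget).** *Let $d\ge2$ and $\Psi_D=\min\{dC,\sqrt{kCH_D(C)},H_D(C)\}$. Then*
$$\tilde\Omega\big(\sqrt{dT}+\Psi_1\big)\le\inf_\pi\mathrm{Reg}_\pi(C)\le\tilde O\big(\sqrt{\kappa dT}+\Psi_D\big).$$
*In particular, if $\sqrt{dT}\le C\le\eta T$, then for every $k$ and both kinds of centers,*
$$\inf_\pi\mathrm{Reg}_\pi(C)=\tilde\Theta\Big(C\min\Big\{d,\ \sqrt{k/\eta},\ 1/\eta\Big\}\Big).$$

**Discussion.** As in [1, Thms. 3 and 4] and [2], the attacker in Theorem 2 hides a good arm that the learner seldom pulls. To hide an advantage $\Delta$ under smoothing, it has two costs to meet.

First, the arm's direction leaks through the perturbations of the other arms. Masking the leak costs about $\eta\Delta T$, and is unnecessary if $\eta\Delta T\lesssim\sqrt T$. This limits $\Delta T$ to about $H_1(C)$.

Second, the attacker pays for direct pulls. It keeps this cost below $C$ by making the learner spread its exploration over about $R/C$ orthogonal directions, which is possible when $R/C\lesssim d$. Fewer than $k$ of these can be offered at once, so the good arm is present in a fraction of about $\min\{1,kC/R\}$ of the rounds.

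### 2.3 Summary of Upper vs. Lower Bounds

Fix $k$, and take oblivious centers with $C+\sqrt T\le\eta T$. Up to logarithmic factors, the optimal regret at uncorrupted level $R$ stays at $R$ while $C\le R/d$. Beyond that threshold it increases by:

- $C\sqrt T/(\eta R)$ for $C\le\sqrt T$;
- $C^2/(\eta R)$ for $\sqrt T\le C\le R$;
- $C/\eta$ for $C\ge R$.

The table gives the regret per unit of corruption for fixed $k$ and $d\ge2$, when $\sqrt{dT}\,\mathrm{poly}(L)\le C\le\eta^2T$. Each entry is tight up to logarithmic factors, for both kinds of centers.

| Learner | General $\eta$ | $\eta=\tilde\Theta(d^{-1/2})$ |
|---|---|---|
| Least-squares greedy ($k=2$; Section 3) | $\eta^{-2}$ | $d$ |
| Best with uncorrupted regret $\tilde O(\sqrt{dT})$ | $\eta^{-1}$ | $d^{1/2}$ |
| Best with $C$ known | $\min\{d,\eta^{-1/2}\}$ | $d^{1/4}$ |

## 3 Greedy Algorithms

The greedy algorithm of [1, 6] plays $a_t(\hat\theta_t)$, where $\hat\theta_t$ is a least-squares estimate from all earlier rounds. Corrupting a single reward suffices to make the corruption term of [1, Cor. 1] tight.

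**Theorem 3.** *There is an absolute constant $c_0$ such that, for $k=2$ and $c_0d\le C\le\eta^2T$, the least-squares greedy algorithm has $\mathrm{Reg}(C)=\Omega(C/\eta^2)$, even with oblivious centers.*

The extra factor $1/\eta$ is caused by the estimator. Playing greedily with respect to (1) removes it.

**Theorem 4.** *For oblivious centers, there is an exploration-free algorithm that runs in time $O(kdT)$ per round and has $\mathrm{Reg}(C)=\tilde O(k(\sqrt T+C)/\eta)$ for all $C$.*

Both theorems are proved in Appendix B.

## 4 Conclusion

We have determined how much protection Gaussian smoothing gives against reward attacks, and how this depends on the regret accepted on clean data. Three questions remain open.

- For adaptive centers and $R/d<C<\sqrt{dT}$, our bounds can differ by a factor of up to $\sqrt d$.
- For growing $k$, we do not treat targets $R$ below $\sqrt{\kappa dT}$.
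- Algorithm 1 takes time exponential in $d$, and we do not know whether the whole frontier can be attained efficiently.

## A Proofs for Section 2 (Audited Elimination)

Let $\mathcal E$ be the event that every coordinate of every $g_{i,t}$ is at most $4\sqrt L$ in absolute value. Then
$$\mathbb P(\mathcal E^c)\le2dkTe^{-8L}\le(kT)^{-6},\qquad\text{and }\|\eta g_{i,t}\|\le1/10\text{ on }\mathcal E.$$
Void rounds occur only on $\mathcal E^c$. Since $\mathbb E\max_i\|a_{i,t}\|^2\le2k$, Cauchy–Schwarz bounds their total expected regret by $2T\sqrt{2k}(kT)^{-3}\le1$.

Fix $\theta^\circ\in\mathcal N$ within $1/T$ of $\theta$, and let $f(a)=\langle\theta^\circ,a\rangle$. In non-void rounds, $|f(a)-\langle\theta,a\rangle|\le2/T$. Every scale satisfies $\Delta\ge R/T\ge8/T$.

### A.1 Accuracy of the References

**Lemma 1.** *An available active reference makes $\tilde O(R/\Delta)$ queries. If $C\le K_{\rm act}$, then with probability at least $1-T^{-2}$, its error is at most $\Delta$ whenever step (c) is executed.*

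*Proof.* A query multiplies $\det V$ by $1+\alpha\|A_s\|_{V^{-1}}\ge1+\alpha^2$, and $\log\det V\le d\log(1+4T)\le2dL$. The number of queries is therefore at most
$$4dL/\alpha^2=\tilde O(d^2/\Delta^2+R/\Delta)=\tilde O(R/\Delta),$$
where the last step uses availability.

Apply the self-normalized bound [13, Thm. 1] to the features $\sqrt{w_s}A_s$ and the 1-sub-Gaussian noise $\sqrt{w_s}\epsilon_s$. It states that with probability at least $1-T^{-2}$, at all times,
$$\textstyle\|\sum_sw_sA_s\epsilon_s\|^2_{V^{-1}}\le\log\det V+4\log T\le6dL.$$
Since $V$ only grows, $w_s\|A_s\|_{V^{-1}}\le\alpha$ for all past queries. The identity $V(\hat\theta-\theta)=-\theta+\sum_sw_sA_s(\epsilon_s+c_s)$ now gives $\|\hat\theta-\theta\|_V\le\beta+\alpha C$. In step (c), every $a\in S$ has $\|a\|_{V^{-1}}\le\alpha$, so its error is at most $\alpha\beta+\alpha^2C\le\Delta$. ∎

**Lemma 2.** *For any fixed centers, any $\vartheta$ and any unit vector $v$,*
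$$\mathbb P\big(|\langle v,a_t(\vartheta)\rangle|\ge\eta/(2b)\big)\ge1/10 .$$

*Proof.* Replacing $v$ by $-v$ if necessary, assume $\langle\vartheta,v\rangle\ge0$. Let $F$ be the event in question, let $i^*$ be the selected index, and let
$$E_i=\{i^*=i,\ \langle v,g_{i,t}\rangle\le b\}\setminus F.$$
The translation $g_{i,t}\mapsto g_{i,t}+v/b$ does not decrease $\langle\vartheta,a_{i,t}\rangle$, and it raises $\langle v,a_{i,t}\rangle$ by $\eta/b$. It therefore maps $E_i$ into $F\cap\{i^*=i\}$. On $E_i$, it multiplies the Gaussian density by at least $e^{-1-1/(2b^2)}\ge1/4$.

Sum over $i$, and use $\mathbb P(\max_i\langle v,g_{i,t}\rangle>b)\le ke^{-b^2/2}=1/2$. This yields $\mathbb P(F)\ge\frac14(\frac12-\mathbb P(F))$, which is the claim. ∎

The distribution $q$ depends only on the past, and a round is void with conditional probability at most $1/20$. Hence, for every unit vector $v$ determined before round $s$,
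$$\mathbb P\big(|\langle v,X_s\rangle|\ge80\gamma\ \big|\ \text{past}\big)\ge\tfrac12\big(\tfrac1{10}-\tfrac1{20}\big)=\tfrac1{40}.\tag{3}$$

**Lemma 3.** *With probability at least $1-T^{-2}$, an available passive reference has error at most $7\Delta/8+\omega C$ on all contexts in the non-void rounds of the epoch. If $C\le K_{\rm pas}$, this error is at most $\Delta$.*

*Proof.* Note that $\omega K_{\rm pas}=\Delta/8$. Availability means $\gamma^2m\Delta^2\ge3200\ell$. As $\gamma,\Delta\le1$, this implies $m\ge320\ell$ and $4\omega/\Delta\le\gamma/2$.

Fix $x$ with $\|x\|\le2$. By (1),
$$\hat f(x)-\langle\theta,x\rangle=-\langle\theta,r_{m+1}\rangle+\omega\sum_s\tau_s\epsilon_s+\omega\sum_s\tau_sc_s.\tag{4}$$

Let $v_s=r_s/\|r_s\|$, or a fixed unit vector if $r_s=0$. By (3), the number of rounds with $|\langle v_s,X_s\rangle|\ge80\gamma$ stochastically dominates a $\mathrm{Bin}(m,1/40)$ variable. By the Chernoff bound, it is at least $m/80$ except with probability $e^{-m/320}\le e^{-\ell}$. In that case $\sum_s|\langle v_s,X_s\rangle|\ge\gamma m$.

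Suppose this holds and $\|r_{m+1}\|>\Delta/2$. The recursion stops moving once $\|r_s\|\le\Delta/2$, so $\|r_s\|>\Delta/2$ for all $s$. Thus
$$\|r_{s+1}\|^2\le\|r_s\|^2-2\omega|\langle r_s,X_s\rangle|+4\omega^2.$$
By concavity of the square root,
$$\|r_{s+1}\|\le\|r_s\|-\omega|\langle v_s,X_s\rangle|+\frac{4\omega^2}\Delta\le\|r_s\|-\omega|\langle v_s,X_s\rangle|+\frac{\omega\gamma}2.$$
Summing gives $\|r_{m+1}\|\le2-\omega\gamma m/2<0$, a contradiction. Hence $\|r_{m+1}\|\le\Delta/2$.

Each $\tau_s$ is determined before $\epsilon_s$. Therefore $|\sum_s\tau_s\epsilon_s|\le\sqrt{2\ell m}\le K_{\rm pas}$ except with probability $2e^{-\ell}$. Altogether, (4) is at most $5\Delta/8+\omega C$ in absolute value, except with probability $3e^{-\ell}$.

For oblivious centers, each context of the current epoch is independent of all earlier epochs. We condition on it and take a union bound over at most $kT$ contexts. For adaptive centers, we take a union bound over $2\mathcal N$, and rounding adds at most $2/T\le\Delta/4$ to the error. In both cases, the choice of $\ell$ makes the failure probability at most $T^{-2}$. ∎

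### A.2 Single Scale Analysis

A scale makes a *mistake* in a round if it executes step (c) and $|u(a)-f(a)|>5\Delta$ for some $a\in S$. Let $M_\Delta$ be the number of such rounds in the epoch. Call the scale *protected* if it has a reference and $K\ge C$.

**Lemma 4.** *Every scale satisfies*
$$\Delta\,\mathbb EM_\Delta=\tilde O\Big(\frac{kdT}R+\frac{k(K+C)}R\,n\Delta\Big).\tag{5}$$
*A protected scale satisfies $\mathbb EM_\Delta\le1$.*

*Proof.* Consider an audit of arm $A$. Let $\bar Y^0$ and $\phi^0_\vartheta$ be the values that $\bar Y$ and $\phi_\vartheta$ would take if the current corruption $c$ were zero. Then
$$|\phi_\vartheta|,|\phi_\vartheta^0|\le\lambda B|\sigma_\vartheta|\le\tfrac12,\qquad|\phi_\vartheta-\phi^0_\vartheta|\le\lambda|c|.$$
Let $y$ be the mean of $\bar Y^0$ given everything before the noise. Clipping moves the mean by at most $\int_{2\sqrt L}^\infty2e^{-z^2/2}dz\le1/T$. So $y$ is within $\Delta$ of both $\langle\theta,A\rangle$ and $f(A)$.

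*The general bound.* When there is no trusted reference, $\sum_\vartheta W(\vartheta)\sigma_\vartheta=0$, so (2) does not increase $Z$. Hence $Z\le2T^2e^{2\lambda K}$ at all times. Since $W(\theta^\circ)\le Z$,
$$\sum_{\rm audits}\log(1+\phi_{\theta^\circ})\le\log(2T^2|\mathcal N|)+2\lambda K.\tag{6}$$

Drop the subscript $\theta^\circ$. If $\sigma\ne0$, then $f(A)-u(A)$ has the sign of $\sigma$ and magnitude above $4\Delta$. So $\sigma(y-u(A))\ge3\Delta|\sigma|$, and the conditional mean of $\phi^0$ is at least $\lambda\Delta|\sigma|$. Also, by the choice of $\lambda$,
$$\log(1+\phi)\ge\phi-\phi^2\ge\phi^0-\lambda|c|-\lambda\Delta|\sigma|/2.$$
Taking expectations in (6) gives
$$\frac\Delta2\,\mathbb E\sum_{\rm audits}|\sigma|\le\frac{\log(2T^2|\mathcal N|)}\lambda+2K+C=\tilde O\Big(\frac d\Delta+K+C\Big).$$
After a mistake, step (d) audits an arm with $|\sigma|=1$ with probability at least $p/k$. Thus $\mathbb E\sum_{\rm audits}|\sigma|\ge(p/k)\,\mathbb EM_\Delta$. Substituting $p=R/(n\Delta)$ proves (5).

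*Protected scales.* Call an audit *accurate* if $|u(A)-\langle\theta,A\rangle|\le\Delta$. This is determined before the noise is drawn. In an accurate audit $|y-u(A)|\le2\Delta$, so every $\phi^0_\vartheta$ has nonpositive conditional mean. It follows that
$$Z^0=\frac1{|\mathcal N|}\sum_\vartheta\ \prod_{\text{accurate audits so far}}(1+\phi_\vartheta^0)$$
is a nonnegative supermartingale starting at 1.

By Ville's inequality and Lemma 1 or 3, with probability at least $1-2T^{-2}$ we have $Z^0\le T^2$ throughout, and the reference has error at most $\Delta$ whenever it is used. On this event, all audits are accurate as long as the reference is trusted. Since $1+\phi_\vartheta\le(1+\phi^0_\vartheta)(1+2\lambda|c|)$, each such audit leaves
$$Z\le Z^0e^{2\lambda C}\le T^2e^{2\lambda K}.$$
By induction, the reference stays trusted, and so no mistake occurs. Therefore $\mathbb EM_\Delta\le2n/T^2\le1$. ∎

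Let $\Phi=R+\mathbf 1\{C>R/d\}\min\{1,kC/R\}H_D(C)$.

**Lemma 5.** *Every scale satisfies $\Delta\,\mathbb EM_\Delta=\tilde O(\Phi)$.*

*Proof.* We may assume that the scale is unprotected, so $K\le C$. The passive reference is either unavailable or has tolerance below $C$. In both cases $K_{\rm pas}\le C+\sqrt{\ell T}$. Since $n\Delta=80K_{\rm pas}/\gamma$ and $n\Delta\le T$,
$$n\Delta=\tilde O(H_D(C)).\tag{7}$$

- Suppose $C\le R/d$. The active reference must be unavailable, so $R/T\le\Delta<d^2/R$. Then $\kappa dT\le R^2<d^2T$, which forces $\kappa=k$. Both terms of (5) are $\tilde O(kdT/R)=\tilde O(R)$.
- Suppose $R/d<C<R/k$. Again $\kappa=k$, and (5) and (7) give $\tilde O(R+kCH_D(C)/R)$.
- Suppose $C>R/d$ and $C\ge R/k$. Then $M_\Delta\le n$ and (7) give $\tilde O(H_D(C))$. ∎

### A.3 Regret Analysis

*Proof of Theorem 1.* There are $O(L)$ epochs, each with $O(L)$ scales. It suffices to bound the regret of the non-void rounds of one epoch by $\tilde O(\Phi)$. If $n<R$, this regret is at most $4R$, so assume $n\ge R$. Define $\mathrm{gap}_t(a)=f(a_t(\theta^\circ))-f(a)$, which is within $4/T$ of the regret of playing $a$.

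*Elimination rounds.* Let $\Delta_t$ be the last scale entered in round $t$. Let $\Delta_t^{\rm err}$ be the largest scale that makes a mistake in this round, or zero if there is none. Put $z_t=\Delta_t+\Delta_t^{\rm err}$.

Suppose that a scale $\Delta'$ receives $a_t(\theta^\circ)$ and makes no mistake. Then step (e) keeps that arm, and keeps only arms of gap at most $20\Delta'$. Also, all gaps are at most 4. By induction, whenever a scale $\Delta\ge\Delta_t^{\rm err}$ is entered, $S$ contains $a_t(\theta^\circ)$ and all its arms have gap at most $40\Delta$. As the sets $S$ are nested, we obtain, for every arm $a$,
$$\mathrm{gap}_t(a)\le40\big(\mathrm{loss}_t(a)+\Delta_t^{\rm err}\big),\qquad\mathrm{loss}_t(a_t(\theta^\circ))\le z_t.\tag{8}$$
The played arm has loss $\Delta_t$, so its gap is at most $40z_t$.

An elimination round ends with a query at scale $\Delta_t$, with an audit at that scale, or by passing the smallest scale, which is below $2R/n$. Each scale makes at most $np=R/\Delta$ audits in expectation. Lemmas 1 and 5 therefore give
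$$\mathbb E\sum_{\rm elim}z_t\le2R+\sum_\Delta\big(\tilde O(R)+R+\Delta\,\mathbb EM_\Delta\big)=\tilde O(\Phi).\tag{9}$$

*Greedy rounds.* Let $\overline{\mathrm{gap}}_t=\sum_\vartheta q_t(\vartheta)\,\mathrm{gap}_t(a_t(\vartheta))$. This is the expected gap if round $t$ is greedy, and it is determined before the coin is tossed. Its expected sum over greedy rounds thus equals its expected sum over elimination rounds.

Compare the total unnormalized Hedge weight with the weight of $\theta^\circ$, using $e^{-x}\le1-x/2$ on $[0,1]$. This gives
$$\sum_{\rm elim}\sum_\vartheta q_t(\vartheta)\,\mathrm{loss}_t(a_t(\vartheta))\le2\sum_{\rm elim}\mathrm{loss}_t(a_t(\theta^\circ))+2\log|\mathcal N|.$$
By (8), $\sum_{\rm elim}\overline{\mathrm{gap}}_t\le120\sum_{\rm elim}z_t+80\log|\mathcal N|$. The theorem follows from (9) and $\log|\mathcal N|=\tilde O(d)=\tilde O(R)$. ∎

## B Proofs for Section 3 (Greedy Algorithms)

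*Proof of Theorem 3.* Take $\theta=e_1$ and standard Gaussian noise. Let $n=\lfloor C/(100\eta^2)\rfloor$ and $n'=\lfloor n/10\rfloor$. Put $\Lambda=n\eta^2\in[C/200,C/100]$. The instance has three phases, which fit within $T$ rounds.

1. For $n$ rounds, both centers are $0$.
2. In round $n+1$, both centers are $e_1$, and the attacker sets $c_{n+1}=-C$.
3. For the next $n'$ rounds, the centers are $0$ and $e_1$.

Let $x_s$ be the played context for $s\le n+1$, and the context with center $0$ in phase 3. For $s\ne n+1$, we have $\mathbb E[x_sx_s^\top\mid\text{past}]=\eta^2I$. This is clear in phase 3, and in phase 1 when $\hat\theta_s=0$. Otherwise, negating both contexts swaps the chosen and unchosen arms. The two therefore have equal second moments, and these sum to $2\eta^2I$.

Consider the martingales
$$M_t=\sum_{s\le t,\ s\ne n+1}(x_sx_s^\top-\eta^2I),\qquad\zeta_t=\sum_{s\le t}x_s\epsilon_s.$$
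Up to the end of phase 3, $\mathbb E\|M_t\|_F^2\le12nd^2\eta^4$ and $\mathbb E\|\zeta_t\|^2\le2nd\eta^2+4$. By Doob's inequality, $\|M_t\|_F\le\Lambda/20$ and $\|\zeta_t\|\le C/10$ hold throughout, except with probability $O(d/C)$. For large $c_0$, these bounds and $\mathcal E$ hold together with probability at least $1/2$. We work on this event.

Consider a round $t+1$ of phase 3, and suppose that greedy has played $x_s$ in all rounds $s\le t$. Its Gram matrix $\Gamma$ satisfies
$$\|\Gamma-\Lambda I\|\le\Lambda/10+\Lambda/20+1.21\le\Lambda/5,$$
so $\|\Lambda\Gamma^{-1}-I\|\le1/4$. Its estimate is
$$\hat\theta=e_1-\frac C\Lambda w,\qquad w=\Lambda\Gamma^{-1}\big(x_{n+1}-\zeta_t/C\big),$$
and $\|w-e_1\|\le0.2+1.2/4=0.5$.

Let $z$ be the context with center $e_1$ minus the context with center $0$. Then $\|z-e_1\|\le0.2$, so $\langle w,z\rangle\ge0.2$ and $\langle\hat\theta,z\rangle\le1.2-20<0$. Greedy therefore plays $x_{t+1}$ and incurs regret at least $0.8$. By induction, its regret is at least $0.8n'=\Omega(C/\eta^2)$. ∎

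*Proof of Theorem 4.* Use the epochs of Algorithm 1 and the estimator (1), with $X_s=A_s$ in every non-void round and
$$\gamma=\frac\eta{160k},\qquad\omega=\frac5{\gamma m},\qquad\Delta=\frac{40\sqrt{2\ell/m}}\gamma.$$
Play the arm that maximizes $\hat f$. In the first epoch, in void rounds, and when $\Delta>1$, play arbitrarily.

For a unit vector $v$, each $\langle v,a_{i,s}\rangle$ has density at most $1/(\eta\sqrt{2\pi})$. So with probability at least $1/2$, all $k$ of these values have magnitude at least $\eta/(2k)=80\gamma$. Thus (3) holds whichever arm is selected.

The choice of $\Delta$ gives $K_{\rm pas}=\sqrt{2\ell m}$. When $\Delta\le1$, the proof of Lemma 3 for oblivious centers applies unchanged. The expected regret of the epoch is then
$$O\big(1+n\Delta+n\omega C\big)=\tilde O\big(k(\sqrt T+C)/\eta\big).$$
When $\Delta>1$, the same bound is trivial. Summing over epochs completes the proof. ∎

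## C Proofs of Lower Bounds

The reward noise is standard Gaussian throughout. Put $\bar\eta=4\eta\sqrt L$, so that $\bar\eta^2\le1/(100d)$. A standard Gaussian $g$ satisfies $\mathbb Ee^{g^2/4}=\sqrt2$. By Jensen's inequality, for each coordinate $j$,
$$\mathbb E\max_i(\eta g_{i,t}[j])^2\le4\eta^2\log(\sqrt2k)\le\bar\eta^2.\tag{10}$$

### C.1 Uncorrupted Regret: Theorem 2(i)

We check that the standard hypercube argument survives smoothing. Let $\Delta=\sqrt{d/T}/6$, and let $\theta$ be uniform on $\{\pm\Delta\}^d$. Then $\|\theta\|\le1$ because $T\ge d^2$. Let $j(t)$ cycle through the coordinates. In round $t$, the first arm has center $e_{j(t)}$ and the others have center $0$.

By the chain rule and (10), the KL divergence between the trajectory laws for two parameters that differ only in coordinate $j$ is
$$2\Delta^2\,\mathbb E\sum_tA_t[j]^2\le2\Delta^2\big(4T/d+2\bar\eta^2T\big)\le1/4.$$
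Their total variation distance is thus at most $1/2$.

Call round $t$ *wrong* if the learner plays the first arm although $\theta[j(t)]<0$, or avoids it although $\theta[j(t)]>0$. Each round is wrong with probability at least $1/4$. Except with probability $2ke^{-50L}\le1/8$, all $k$ values $|\langle\theta,\eta g_{i,t}\rangle|$ are at most $\Delta/4$, and then a wrong round costs at least $\Delta/2$. The expected regret is at least $T\Delta/16=\sqrt{dT}/96$. ∎

### C.2 The Trade-off: Theorem 2(ii)

Decreasing $R$ to $\mathrm{Reg}_\pi(0)$ preserves the hypotheses and strengthens the conclusion. So assume $R=\mathrm{Reg}_\pi(0)>0$. Set
$$J=\Big\lceil\frac{64R}C\Big\rceil,\qquad G=\Big\lceil\frac J{k-1}\Big\rceil,\qquad\Delta=\min\Big\{\frac13,\ \frac{\max\{C,\sqrt T\}}{4\bar\eta T}\Big\}.$$
The hypothesis on $C$ gives $J\le\lceil d/2\rceil\le d-1$.

**Instances.** Split $\{1,\dots,J\}$ into $G$ groups of size at most $k-1$, and cycle through the groups. In each round there is one arm with center $e_j$ for each $j$ in the current group. The remaining arms, of which there is at least one, have center $e_d$. Each $e_j$ is offered in at least $T/(2G)$ rounds. Let $N_j$ count the pulls of arms with center $e_j$.

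The candidate parameters are
$$\theta^0=\Delta e_d,\qquad\theta^j=\Delta e_d+2\Delta e_j\quad(1\le j\le J),$$
all of norm at most $\sqrt5\Delta<1$. On $\mathcal E$, a perturbation changes a mean reward by at most $\sqrt5\Delta/10<\Delta/4$. Hence, on $\mathcal E$:

- under $\theta^0$, each pull counted by some $N_j$ costs at least $\Delta/2$;
- under $\theta^j$, each round in which $e_j$ is offered but not pulled costs at least $\Delta/2$.

**A neglected direction.** Let $\mathbb P_0$ be the law of the trajectory under $\theta^0$ with no attack. Then $\sum_j\mathbb E_0[\Delta N_j\mathbf 1_{\mathcal E}]\le2R$. Fix a $j$ whose term is at most $2R/J$. By Markov's inequality, the event
$$F=\mathcal E\cap\{\Delta N_j\le16R/J\}$$
satisfies $\mathbb P_0(F)\ge7/8-\mathbb P(\mathcal E^c)\ge3/4$.

**The attack.** Let the true parameter be $\theta^j$. We first ignore the budget, and write $\mathbb Q$ for the law of the trajectory under the following attack.

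- If $C\ge\sqrt T$, set $c_t=-2\Delta A_t[j]$. Then $\mathbb Q=\mathbb P_0$. On $F$, the total cost is at most
$$2\Delta N_j+2\Delta\bar\eta T\le32R/J+C/2\le C.$$
- If $C<\sqrt T$, set $c_t=-2\Delta$ when the played arm has center $e_j$, and $c_t=0$ otherwise. On $F$, the cost is at most $32R/J\le C$. When arm $i$ is played, the observed mean differs from its value under $\mathbb P_0$ by $2\Delta\eta g_{i,t}[j]$. By the chain rule and (10),
$$\mathrm{KL}(\mathbb P_0\|\mathbb Q)\le2\Delta^2\bar\eta^2T\le1/8.$$

In both cases, Pinsker's inequality gives $\mathbb Q(F)\ge3/4-1/4=1/2$.

The actual attacker follows this rule, but stops permanently just before it would exceed $C$. Couple the two runs through the same perturbations, noise and learner randomness. Whenever the unrestricted run lies in $F$, the runs coincide. Since regret is nonnegative,
$$\mathrm{Reg}_\pi(C)\ge\frac12\Big(\frac{\Delta T}{4G}-\frac{8R}J\Big)\ge\frac{\Delta T}{8G}-4R.$$
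We also have $\mathrm{Reg}_\pi(C)\ge R$, so $\mathrm{Reg}_\pi(C)\ge\Delta T/(40G)$. Finally,
$$\Delta T\ge\frac{H_1(C)}{32\sqrt L},\qquad G=\Big\lceil\frac{64R}{(k-1)C}\Big\rceil\le129\max\Big\{1,\frac R{kC}\Big\},$$
which proves the claim. ∎

### C.3 The Corollaries

*Proof of Corollary 1.* Take $R=\max\{128\,\mathrm{Reg}_\pi(0),\sqrt{\kappa dT}\}$, which is $O(\mathrm{Reg}_\pi(C)+\sqrt{\kappa dT})$ for every $C$. If $C>R/d$, then Theorem 2(ii) applies with $\mathrm{Reg}_\pi(0)$ in place of $R$. It shows that $\min\{1,kC/R\}H_1(C)=\tilde O(\mathrm{Reg}_\pi(C))$. Theorem 1 now gives the claim, and the statement for fixed $k$ follows from Theorem 2(i). ∎

*Proof of Corollary 2.* For the upper bound, take $R=\sqrt{\kappa dT}+\Psi_D$ in Theorem 1. Depending on which term attains the minimum in $\Psi_D$, we have $C\le R/d$, or $kCH_D(C)/R\le R$, or $H_D(C)\le R$. In each case the regret is $\tilde O(R)$.

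For the lower bound, apply Theorem 2 with $R=\mathrm{Reg}_\pi(C)$. Either $R>dC/128$, or $R=\tilde\Omega(\min\{H_1(C),kCH_1(C)/R\})$. In both cases $R=\tilde\Omega(\Psi_1)$, and part (i) supplies the term $\sqrt{dT}$.

If $\sqrt{dT}\le C\le\eta T$, then $H_1(C)$ and $H_d(C)$ both lie in $[C/\eta,2C/\eta]$. Moreover, each of $d$, $\sqrt{k/\eta}$ and $1/\eta$ is at least $\sqrt\kappa$. Hence $\Psi_1\ge\sqrt{\kappa dT}$, and the two bounds match. ∎
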